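\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}

\title{The Price of Cross-Silo Coordination Under Differential Privacy:\\
Communication, Phase Transition, and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $k$ silos hold the same secret cohort of $m$ people from a population of $n$, and that each publishes the cohort average of its own attribute with error $\alpha$. Independent noise keeps the joint release differentially private up to about $\alpha^2m^2$ silos, whereas a central curator can serve exponentially many. Some coordination is known to be necessary to close this gap. We ask \emph{how much the silos must tell one another}.

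We answer this question for arbitrary mechanisms. Give the silos unlimited shared secret randomness and $B$ bits of secret communication. Once $k\gtrsim\alpha^2m^2\ln n$, and under the usual conditions on $m$ and $\delta$, the best achievable privacy parameter is
\[
 \eps^*(B)=\ln_+\frac{n}{\alpha^2m^2+\alpha^4mB}+O(\ln\ln(nk)).
\]
For fixed $\eps$ and a large population, the required communication thus jumps from zero to $\widetilde\Theta(n/(\alpha^4m))$ bits as $k$ passes $\widetilde\Theta(\alpha^2m^2)$. Against protocols that communicate much less, an explicit attack names a member of the cohort. For adaptively chosen queries the cost is $\widetilde\Theta(n)$ bits.

As a consequence we quantify the theorem of Dwork, Naor and Vadhan that private query answering needs state. For $n\ge m^5$, a curator with free access to its database needs $\widetilde\Theta(n/m^3)$ bits of memory between queries to answer more than $O(m^2)$ of them. All the bounds are unconditional.
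\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}

A confidential study enrolls $m$ residents of a country of $n$ people. Each of $k$ registries records one attribute of every resident, receives the list of participants, and publishes an estimate of the average of its attribute over that list. An adversary who knows the attributes wants to learn who took part.

If each registry adds independent noise of size $\alpha$, each release has a privacy parameter of order $\eps_0=1/(\alpha m)$, and the joint guarantee is used up after about $1/\eps_0^2$ releases. Liu and Li~\cite{LL} study this accumulation for randomized response applied to one person. They locate de-anonymization at $\Theta(\ln n/\eps_0^2)$ silos and conclude that the silos must coordinate. They also suggest that coordination is cheap: an aggregate count should be enough, with no exchange of raw data.

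Full coordination does help. A curator who sees all the attributes can publish exponentially many accurate averages by private multiplicative weights~\cite{HR}. But that curator has pooled the data, which the silos were meant to avoid.

\subsection{Beyond Necessity: The Cost Question}

The two ends of the scale are understood. Silos that do not communicate can give only about $m^2$ accurate answers~\cite{DNV,CDK}, and silos that pool everything can give exponentially many. To our knowledge, no earlier result rules out reaching the second regime with polylogarithmically many bits.

We show that the cost is nearly linear in the population size, and we determine the trade-off between communication, accuracy and privacy. The reason is as follows. Accurate answers must be correlated with the attributes of some members of the cohort. For privacy, they must be similarly correlated with a \emph{decoy}, a non-member whose attributes resemble those of the members. The resemblance shows only when many attributes are compared, so no single silo can recognize the decoy. The silos have to search the population for that person together.

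\subsection{Contributions}

\begin{enumerate}
\item \textbf{Lower bound for all protocols (Theorem~\ref{thm:lower}).}
For $\delta\lesssim1/(\alpha^2m)$, every $\alpha$-accurate $(\eps,\delta)$-private protocol with $B$ bits of communication satisfies
\[
 e^{-\eps}\le C\left(\frac{\alpha^2m^2+\alpha^4mB}{n}+e^{-k/(C\alpha^2m^2)}\right).
\]
The protocol may use any number of rounds, and its messages are hidden from the adversary.

\item \textbf{Matching protocols (Theorem~\ref{thm:upper}, Corollary~\ref{cor:law}).}
The three terms correspond to three defenses: shared noise, communication and independent noise. Where communication is needed, its optimal amount is $ne^{-\eps}/(\alpha^4m)$ up to two logarithmic factors.

\item \textbf{De-anonymization (Theorem~\ref{thm:trace}).}
Against any accurate protocol with too little communication, an adversary names a member of the cohort with probability close to one.

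\item \textbf{Adaptive queries (Theorem~\ref{thm:adaptive}).}
If queries may depend on earlier answers, then for fixed $\alpha$ and $\eps$ the cost lies between $\Omega(n)$ and $O(n\ln n)$. The silos must exchange the equivalent of a constant fraction of a raw attribute column.

\item \textbf{Memory (Theorem~\ref{thm:memory}).}
For fixed $\alpha$ and $\eps$, an online mechanism that answers $Cm^2$ or more queries needs $\Omega(n/m^3)$ bits of state. For non-adaptive queries, $\widetilde O(n/m^3+m^2)$ bits suffice. When the population is the set of all $d$-bit records, the lower bound is $\Omega(2^d/m^3)$.
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:upper} gives the protocols. Section~\ref{sec:decoy} constructs the attack, and Section~\ref{sec:threshold} uses it to prove the main theorem. Section~\ref{sec:impossibility} treats identification, adaptivity and memory. Sections~\ref{sec:defense} and~\ref{sec:conclusion} discuss consequences and limitations. The low-memory protocol is in Appendix~\ref{app:memory}.

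\section{Related Work}\label{sec:related}

\paragraph{Coordination and state.}
The impossibility theorem of Liu and Li~\cite{LL} concerns independent binary randomized response. The closest earlier result is that of Dwork, Naor and Vadhan~\cite{DNV}, who show that stateless private mechanisms can answer only roughly quadratically many counting queries. Cohen et al.~\cite{CDK} give a stateless lower bound whose universe size is optimal up to constants, noting that a noisy histogram is a stateless mechanism. These results correspond to $B=0$. Theorem~\ref{thm:lower} covers every $B$.

\paragraph{Space lower bounds for privacy.}
Dinur, Stemmer, Woodruff and Zhou~\cite{DSWZ} prove, under cryptographic assumptions, that privacy can require a large summary of the dataset. Epasto, Lyu and Manurangsi~\cite{ELM} combine fingerprinting with a communication game to prove unconditional space bounds for user-level privacy on streams. In both works the algorithm lacks the space to remember its private input. In our model every party holds the whole private input for free, and the bounds can be exponentially larger than that input.

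\paragraph{Fingerprinting.}
Our score is of the type introduced by Tardos~\cite{Tardos} and used for privacy in~\cite{BUV,DSSUV}. Its analysis by integration by parts follows the score attack of~\cite{CWZ}, with the squared-cosine prior familiar from the van Trees inequality. The adaptive attack removes accused suspects, as interactive fingerprinting codes do~\cite{SU}. Ullman~\cite{Ullman} proves that answering $m^{2+o(1)}$ queries is computationally hard by encrypting a fingerprinting code, so that the mechanism cannot read the entries of non-members. We replace encryption by hiding one row in a large population.

\paragraph{Distributed detection.}
Finding one biased coordinate among many is known to require much communication~\cite{Shamir,BGMNW}. Lemma~\ref{lem:hide} is a variant of the distributed data processing inequality of Braverman et al.~\cite{BGMNW}, with a short direct proof. It controls what the messages reveal about the decoy. The main new step, Lemma~\ref{lem:sound}, controls the published answers, which also depend on data that were never communicated.

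\paragraph{Algorithmic tools.}
Our protocols combine private multiplicative weights~\cite{HR} with asymmetric randomized response~\cite{WBLJ}. The low-memory version uses the sampling idea of Clarkson~\cite{Clarkson}. Growing a small pool of candidates is also the approach of low-memory online learning~\cite{PR}.

\section{Model, Definitions, and Assumptions}\label{sec:model}

\subsection{Setting}

The population is $[n]$, and the secret is a \emph{cohort} $S\subseteq[n]$ of known size $m$. Silo $i\in[k]$ knows $S$ and a column $a_i\in\{\pm1\}^n$. It must publish an estimate $Y_i$ of
\[
 a_i(S)=\frac1{|S|}\sum_{u\in S}a_i(u).
\]
We call $A=(a_1,\dots,a_k)$ the \emph{table}, and $(a_i(u))_{i\le k}$ the \emph{row} of $u$. In the usual language of differential privacy, $[n]$ is the data universe, $S$ is a database replicated on $k$ servers, and $a_i$ is the counting query received by server $i$.

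The letter $C$ denotes a sufficiently large absolute constant, which may differ between statements. We write $x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$. Tildes hide powers of $\ln(nk/\delta)$.

\subsection{Coordination, Accuracy, and Privacy}

The silos share an unlimited random string $R$, independent of their inputs, which includes any private coins.

\begin{definition}[Protocol of cost $B$]\label{def:protocol}
A protocol produces a transcript $\Pi=\Pi(S,R,A)$, and silo $i$ outputs a function $Y_i$ of $(S,R,\Pi,a_i)$. It has cost at most $B$ if, for all fixed $S$ and $R$:
\begin{enumerate}[(i)]
\item there are at most $2^B$ possible transcripts;
\item the tables producing a given transcript form a product set $\mathcal A_1\times\dots\times\mathcal A_k$.
\end{enumerate}
\end{definition}

Property (ii) is the usual rectangle property. It holds for broadcast and for point-to-point messages, with or without a coordinator, in any number of rounds. Our lower bounds use only (i) and (ii). In our upper bounds the silos act once each, in order, and either stay silent or write a message tagged with their index on a common board.

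\begin{definition}[Accuracy and privacy]
A protocol is \emph{$\alpha$-accurate} if $\E(Y_i-a_i(S))^2\le\alpha^2$ for all $S$, $A$ and $i$. It is \emph{$(\eps,\delta)$-private} if, for every table $A$, all cohorts $S,S'$ that differ by replacing one person, and every event $\mathcal O$,
\[
 \Pr\nolimits_S[(Y_1,\dots,Y_k)\in\mathcal O]\le e^\eps\Pr\nolimits_{S'}[(Y_1,\dots,Y_k)\in\mathcal O]+\delta .
\]
\end{definition}

The adversary sees neither $R$ nor $\Pi$.

\begin{remark}[Relation to XSP-DP]
As in the cross-silo person-level privacy of~\cite{LL}, a person enters or leaves all silos at once. We protect participation and treat the table as side information of the adversary. If the entries of a row could also change arbitrarily, the universe would in effect be $\{\pm1\}^k$. Then even a central curator could not go much beyond $\alpha^2m^2$ answers~\cite{BUV}.
\end{remark}

\subsection{Assumptions}

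The first assumption is in force throughout. The other two are used only where stated.

\begin{assumption}[Range]\label{asm:range}
$0<\alpha\le1/40$, $\ \alpha^{-2}\le m\le n$, $\ \eps>0$ and $0<\delta\le1/e$.
\end{assumption}

\begin{assumption}[Small $\delta$, for lower bounds]\label{asm:delta}
$\delta\le1/(64000\,\alpha^2m)$.
\end{assumption}

\begin{assumption}[Large cohort, for upper bounds]\label{asm:cohort}
$\displaystyle m\ge\frac{C\sqrt{\ln n\,\ln(1/\delta)}\;\ln(k/\alpha)}{\alpha^2\min\{\eps,1\}}$.
\end{assumption}

\begin{remark}
Assumption~\ref{asm:delta} is necessary up to its constant. Answering from a common random sample of $\lceil\alpha^{-2}\rceil$ members is $\alpha$-accurate and $(0,\lceil\alpha^{-2}\rceil/m)$-private at cost zero. Assumption~\ref{asm:cohort} is the usual sample size for private multiplicative weights.
\end{remark}

\section{What Coordination Can Achieve}\label{sec:upper}

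The silos can agree on a private \emph{shortlist} without communicating. Given $0<p\le1/2$ and $\eps_0>0$, define $q$ by
\[
 \frac q{1-q}=e^{-\eps_0}\frac p{1-p},\qquad\text{so that}\quad q\le2pe^{-\eps_0}.
\]
Using $R$, put each member of $S$ in a set $U$ with probability $p$ and each non-member with probability $q$, independently. The probability of a given $U$ is $e^{\eps_0|U\cap S|}$ times a factor that does not depend on $S$. Hence $U$ is $(\eps_0,0)$-private.

\begin{proposition}[No communication]\label{prop:zero}
An $\alpha$-accurate $(\eps,\delta)$-private protocol of cost zero exists in each of the following cases:
\begin{enumerate}[(a)]
\item $k\le\alpha^2m^2\eps^2/\bigl(8(\eps+\ln(1/\delta))\bigr)$;
\item $\eps\ge1$, $\ \alpha^2m\ge10$ and $ne^{-\eps}\le\alpha^2m^2/40$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Add independent $N(0,\alpha^2)$ noise. Each average has sensitivity $2/m$, so by~\cite{BS} the release is $(\zeta+2\sqrt{\zeta\ln(1/\delta)},\delta)$-private with $\zeta=2k/(\alpha^2m^2)$. The hypothesis makes the first parameter at most $\eps$.

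(b) Take $p=1/2$ and $\eps_0=\eps$, so that $q=1/(1+e^\eps)$, and output
\[
 Y_i=\frac1{(p-q)m}\sum_{u\in[n]}a_i(u)\,(\ind_U(u)-q).
\]
This estimate is unbiased, and its variance is at most $19(m/4+ne^{-\eps})/m^2\le\alpha^2$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{asm:cohort} there is an $\alpha$-accurate $(\eps,\delta)$-private protocol of cost
\[
 B\le C\,\frac{ne^{-\eps}}{\alpha^4m}\,\ln n\,\ln(k/\alpha).
\]
\end{theorem}

\begin{proof}
If $\eps\ge1$ and $ne^{-\eps}\le m$, Proposition~\ref{prop:zero}(b) applies. We may therefore assume that $ne^{-\eps}\ge m/e$. Put
\[
 \gamma=\frac\alpha{20},\quad \beta=\frac{\alpha^2}{100},\quad
 \eps_1=\frac{\min\{\eps,1\}}2,\quad \eps_0=\eps-\eps_1,\quad
 L=\Bigl\lceil\frac{2\ln n}{\gamma^2}\Bigr\rceil .
\]

\textbf{Shortlist.}
Let $\ell=C\alpha^{-2}\ln(k/\alpha)$, draw $U$ with $p=\ell/m\le1/2$, and put $G=U\cap S$. We have $\E|U|\le\ell+4\ell ne^{-\eps}/m\le7\ell ne^{-\eps}/m$. Given its size, $G$ is a uniform subset of $S$. By the Chernoff and Hoeffding bounds, with probability at least $1-2\beta$,
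\begin{equation}\label{eq:good}
 |U|\le N:=\frac{14\ell ne^{-\eps}}m,\qquad \frac\ell2\le|G|\le2\ell,\qquad
 \max_i|a_i(G)-a_i(S)|\le\gamma .
\end{equation}
If $U$ is empty or $|U|>N$, all silos output $0$.

\textbf{Testing a guess.}
Silo $i$ forms a guess $g_i$, specified below. It declares a \emph{miss} if
\[
 |a_i(S)-g_i|+\mathrm{Lap}(2\lambda)\ge10\gamma+\xi ,
\]
where $\xi\sim\mathrm{Lap}(\lambda)$ is read from $R$ and renewed after each miss. On a miss it outputs $a_i(S)+\mathrm{Lap}(\lambda)$, clipped to $[-1,1]$. Otherwise it outputs $g_i$. After $Q$ misses the remaining silos output $0$.

A stretch of silos ending in a miss is one run of AboveThreshold followed by one Laplace release, so it is $(6/(m\lambda),0)$-private~\cite[Theorems 3.23 and 3.6]{DR}. Take $\lambda=C\sqrt{Q\ln(1/\delta)}/(\eps_1m)$. By advanced composition~\cite[Theorem 3.20]{DR}, the miss flags and outputs are $(\eps_1,\delta)$-private for each fixed $U$, provided that the guesses depend on $S$ only through $U$ and the earlier flags and outputs. Together with $U$ they are $(\eps,\delta)$-private. If
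\begin{equation}\label{eq:Q}
 m\ge C\sqrt{Q\ln(1/\delta)}\,\ln(k/\beta)/(\gamma\eps_1),
\end{equation}
then with probability at least $1-\beta$ every noise variable has magnitude at most $\gamma$. Call a run \emph{good} if this holds together with~\eqref{eq:good}. In a good run, every output up to the $Q$th miss has error at most $12\gamma$. Moreover, at a miss the sign $s_i=\operatorname{sign}(Y_i-g_i)$ satisfies $s_i(a_i(S)-g_i)\ge8\gamma$, and hence
\begin{equation}\label{eq:miss}
 s_i\,(a_i(G)-g_i)\ge7\gamma .
\end{equation}

\textbf{Forming a guess.}
Fix a nonempty pool $P\subseteq U$. Let $z(u)=\sum_js_ja_j(u)$, summed over the misses so far. Let $g_i$ be the mean of $a_i$ under the distribution on $P$ proportional to $e^{\gamma z(u)}$. By Hoeffding's lemma, miss $j$ multiplies $\sum_{u\in P}e^{\gamma z(u)}$ by at most $\exp(\gamma s_jg_j+\gamma^2/2)$. So after $L$ misses,
\[
 \max_{u\in P}z(u)\le\sum_js_jg_j+\frac{\gamma L}2+\frac{\ln n}\gamma\le\sum_js_jg_j+\gamma L .
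\]
In a good run, \eqref{eq:miss} shows that the average of $z$ over $G$ is at least $\sum_js_jg_j+7\gamma L$. Therefore
\begin{equation}\label{eq:violator}
 \text{after $L$ misses in a good run,}\qquad\max_{u\in G}z(u)>\max_{u\in P}z(u).
\end{equation}

\textbf{The protocol.}
Take $P=U$ and $Q=L$. Then~\eqref{eq:Q} follows from Assumption~\ref{asm:cohort}. Since $G\subseteq U$, \eqref{eq:violator} shows that a good run has fewer than $L$ misses. The mean squared error is thus at most $(12\gamma)^2+4\cdot3\beta\le\alpha^2$. A silo that misses writes $i$, $s_i$ and the restriction of $a_i$ to $U$, and the others write nothing. The cost is $O(L(N+\ln k))=O(LN)$.
\end{proof}

\section{The Decoy Construction}\label{sec:decoy}

The attack has two parameters, a number $M\ge m$ of suspects and a constant $K\ge20$. Set
\[
 h=K\alpha,\qquad \kappa=Kh^2,\qquad \tau=\frac1{4M}.
\]
In Lemmas~\ref{lem:complete} and~\ref{lem:sound} we assume
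\begin{equation}\label{eq:regime}
 h\le\tfrac12,\qquad n\ge2M,\qquad k\ge h^2M^2 .
\end{equation}
By Assumption~\ref{asm:range} we have $h^2M\ge400$, and so $k\ge M\ge h^{-2}$.

\textbf{The table.}
Draw $t_1,\dots,t_k$ independently with density $\rho(t)=h^{-1}\cos^2(\pi t/2h)$ on $[-h,h]$. For $J_i=-\rho'(t_i)/\rho(t_i)$, direct integration gives
\begin{equation}\label{eq:prior}
 \E[t_iJ_i]=1,\qquad \E J_i^2=\pi^2/h^2 .
\end{equation}
To \emph{plant} a set $F\subseteq[n]$, draw all entries independently given $t$, with $a_i(u)$ of mean $t_i$ for $u\in F$ and of mean $0$ otherwise. We write $\E_F$ for the resulting expectation. The planted set need not be the cohort. A planted non-member is a \emph{decoy}.

\textbf{The score.}
The adversary clips $Y_i$ to $\widehat Y_i\in[-h,h]$. With a fresh coin, it rounds $\widehat Y_i$ to a sign $\sigma_i$ of mean $\widehat Y_i/h$. It then computes
\[
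 r_i(u)=\frac{a_i(u)}{1+t_ia_i(u)},\qquad
 w_u=\frac hk\sum_{i=1}^k\sigma_ir_i(u),\qquad
 \varphi(w)=\min\{(w-\tau)_+,\kappa\}.
\]
We call $\varphi(w_u)$ the \emph{suspicion} of $u$. We always have $|r_i(u)|\le2$. If $u$ is planted, then given $t$ the variable $r_i(u)$ has mean $0$, variance $1/(1-t_i^2)\le4/3$, and range of length at most $8/3$. In the analysis we append the rounding coins to $R$, so that $\sigma_i$ is a function of $(S,R,\Pi,a_i)$.

\begin{lemma}[Accuracy creates suspicion]\label{lem:complete}
Plant a set $T$ of size $M$ and run an $\alpha$-accurate protocol, of any cost, on a cohort $S\subseteq T$. Then
\[
 \sum_{u\in T}\varphi(w_u)\ge\frac34-\Delta
\]
for a random variable $\Delta\ge0$ with $\E_T\Delta\le10/K$.
\end{lemma}

\begin{proof}
Since $(w-\kappa)_+\le w^2/(4\kappa)$, we have $\varphi(w)\ge w-\tau-w^2/(4\kappa)$. We may therefore take
\[
 \Delta=|W-1|+\frac1{4\kappa}\sum_{u\in T}w_u^2,\qquad W=\sum_{u\in T}w_u .
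\]

\textbf{The sum of the scores.}
Let $G_i=\sum_{u\in T}r_i(u)-J_i$. This is the logarithmic derivative in $t_i$ of the joint density $2^{-n}\rho(t_i)\prod_{u\in T}(1+t_ia_i(u))$ of $(t_i,a_i)$. That density vanishes at $t_i=\pm h$, so $\E[G_i\mid a_i]=0$. Also $\E G_i^2\le4M/3+\pi^2/h^2$. Write
\[
 W-1=\frac hk\sum_i\sigma_iG_i+\frac1k\sum_i(h\sigma_i-\widehat Y_i)J_i
 +\frac1k\sum_i(t_iJ_i-1)+\frac1k\sum_i(\widehat Y_i-t_i)J_i .
\]
Each of the first three sums has orthogonal terms. For the first, condition on $(A,R)$, which fixes $\sigma$ and leaves the $t_i$ independent. For the second, condition on everything except the rounding coins. The third has independent centered terms. By~\eqref{eq:prior} and $h^2M\ge400$, the three $L^2$ norms add up to at most
\[
 \frac{\sqrt{4h^2M/3+\pi^2}+2\pi}{\sqrt k}\le2h\sqrt{\frac Mk}\le\frac2{\sqrt M}\le2\alpha\le\frac1K .
\]
For the last sum, $t_i\in[-h,h]$ gives
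\[
 \|\widehat Y_i-t_i\|_2\le\|Y_i-a_i(S)\|_2+\|a_i(S)-t_i\|_2\le\alpha+m^{-1/2}\le2\alpha .
\]
By Cauchy--Schwarz its $L^1$ norm is at most $2\pi\alpha/h$. Thus $\E|W-1|\le(1+2\pi)/K$.

\textbf{The sum of the squares.}
Fix $t$ and $s\in\{\pm1\}^k$. The variables $X_u^s=\sum_is_ir_i(u)$, $u\in T$, are independent. By Hoeffding's lemma they are subgaussian with variance proxy $2k$, so $\E\exp((X_u^s)^2/8k)\le\sqrt2$. Bounding a maximum of exponentials by their sum and using Jensen's inequality,
\[
 \E\max_s\sum_{u\in T}(X_u^s)^2\le8k\ln\bigl(2^k2^{M/2}\bigr)\le9k^2 .
\]
Hence $\E\sum_{u\in T}w_u^2\le9h^2$, and $\E\Delta\le(1+2\pi+9/4)/K\le10/K$.
\end{proof}

\section{Phase Transition Theorems}\label{sec:threshold}

\subsection{Key Lemmas: The Decoy Is Not Found}

The first lemma says that biasing one row at a random position barely changes the law of a short transcript. We allow adaptive biases, for use in Section~\ref{sec:adaptive}.

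\begin{lemma}[Hiding a row]\label{lem:hide}
Under $P_0$, let $a_i(u)$, for $i\in[k]$ and $u\in O$, be independent uniform signs, independent of a random element $\omega$. Let $\Gamma$ be a function of $\omega$ and the signs. Suppose that, for each $\omega$, it takes at most $2^D$ values, each on a set that is a product over the $k$ columns. Put $V=(\omega,\Gamma)$ and $b_i(u)=\E_0[a_i(u)\mid V]$.
\begin{enumerate}[(a)]
\item We have $\sum_{i,u}\E_0\,b_i(u)^2\le2D$.
\item Let $\theta_1,\dots,\theta_k\in[-h,h]$, with $h\le1/2$, be functions of $V$. Suppose that $\theta_i$ is also determined by $\omega$ and the first $i-1$ columns. Define probability measures by $dP_u/dP_0=\prod_i(1+\theta_ia_i(u))$. Then, for any functions $0\le f_u(V)\le\kappa$,
\[
 \sum_{u\in O}\E_uf_u\le2\sum_{u\in O}\E_0f_u+4\kappa h^2D .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Pinsker's inequality gives $\E_0b_i(u)^2\le2I(a_i(u);\Gamma\mid\omega)$. The signs are independent given $\omega$, so these mutual informations sum to at most $H(\Gamma\mid\omega)\le D\ln2$.

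(b) Given $V$, the columns are independent under $P_0$. The likelihood ratio of $V$ is therefore $\Lambda_u=\prod_i(1+\theta_ib_i(u))$. We have $\E_0[\theta_ib_i(u)]=\E_0[\theta_ia_i(u)]=0$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
 \E_0\bigl(1-\sqrt{\Lambda_u}\bigr)^2=2\,\E_0\bigl(1-\sqrt{\Lambda_u}\bigr)
 \le-\E_0\ln\Lambda_u\le h^2\sum_i\E_0b_i(u)^2 .
\]
Now multiply the inequality $\Lambda_u\le2+2(1-\sqrt{\Lambda_u})^2$ by $f_u$, take expectations, sum over $u$, and apply (a).
\end{proof}

The suspicion of the decoy is not a function of the transcript, so Lemma~\ref{lem:hide} does not apply to it directly. We apply it to the conditional mean of the score, which can be computed exactly. Define
\[
 \calE=\frac{40h^2M^2+24Kh^4MB}{n}+48\exp\Bigl(-\frac k{512h^2M^2}\Bigr).
\]

\begin{lemma}[A decoy draws little suspicion]\label{lem:sound}
Run any protocol of cost $B$ on a fixed cohort. Let $F,O\subseteq[n]$ be disjoint, with $|O|\ge n/2$. Then
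\[
 \frac1{|O|}\sum_{u\in O}\E_{F\cup\{u\}}\,\varphi(w_u)\le\frac{\calE}M .
\]
\end{lemma}

\begin{proof}
Let $P_0$ be the law with $F$ planted. Let $\omega$ consist of $t$, $R$ and the rows outside $O$, and put $\Gamma=\Pi$ and $\theta_i=t_i$. Lemma~\ref{lem:hide} applies with $D=B$, and $P_u$ is the law with $F\cup\{u\}$ planted. Write
\[
 c_i(u)=\E_0[\sigma_ia_i(u)\mid V],\qquad x=\frac\tau2=\frac1{8M},\qquad
 \chi=\exp\Bigl(-\frac k{512h^2M^2}\Bigr).
\]
By Jensen's inequality, $\E_0c_i(u)^2\le\E_0\bigl(\E_0[a_i(u)\mid V,\sigma]\bigr)^2$. Applying Lemma~\ref{lem:hide}(a) to $\Pi$ and then to $(\Pi,\sigma)$ gives
\begin{equation}\label{eq:bc}
 \sum_{i,u}\E_0b_i(u)^2\le2B,\qquad\sum_{i,u}\E_0c_i(u)^2\le2(B+k).
\end{equation}

\textbf{Step 1: The conditional mean.}
Given $V$, the columns are independent under $P_u$. The law of column $i$ is its conditional law under $P_0$, reweighted by $(1+t_ia_i(u))/(1+t_ib_i(u))$. The numerator of this weight cancels the denominator of $r_i(u)$, so
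\[
 \mu_u:=\E_u[w_u\mid V]=\frac hk\sum_i\frac{c_i(u)}{1+t_ib_i(u)} .
\]
Given $V$, the score $w_u$ is a sum of $k$ independent terms in $[-2h/k,2h/k]$. By Hoeffding's inequality and $k\ge h^2M^2$,
\[
 \E_u(w_u-\mu_u-x)_+\le\int_x^\infty e^{-ky^2/8h^2}\,dy\le\frac{4h^2}{kx}\,\chi\le\frac{32\chi}M .
\]
Let $\psi(y)=\min\{(y-x)_+,\kappa\}$. Then $\varphi(w_u)\le\psi(\mu_u)+(w_u-\mu_u-x)_+$, and $\psi(\mu_u)$ is a function of $V$. Lemma~\ref{lem:hide}(b) gives
\begin{equation}\label{eq:step1}
 \sum_u\E_u\varphi(w_u)\le2\sum_u\E_0\psi(\mu_u)+4\kappa h^2B+\frac{32|O|\chi}M .
\end{equation}

\textbf{Step 2: Removing the denominators.}
Let $\nu_u=(h/k)\sum_ic_i(u)$. Since $|t_ib_i(u)|\le1/2$,
\[
 |\mu_u-\nu_u|\le\frac{2h^2}k\sum_i|b_i(u)c_i(u)|\le\frac{h^2}k\sum_i\bigl(b_i(u)^2+c_i(u)^2\bigr).
\]
By~\eqref{eq:bc} and $1/k\le h^2\le\kappa$,
\begin{equation}\label{eq:step2}
 \sum_u\E_0\psi(\mu_u)\le\sum_u\E_0(\nu_u-x)_++2h^2+4\kappa h^2B .
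\end{equation}

\textbf{Step 3: No output correlates with many unplanted rows.}
For $s\in\{\pm1\}^k$ put $Z_u^s=(h/k)\sum_is_ia_i(u)$. Then $\nu_u=\E_0[Z_u^\sigma\mid V]$, so by Jensen's inequality
\[
 \sum_u\E_0(\nu_u-x)_+\le\E_0\max_s\sum_u(Z_u^s-x)_+ .
\]
For fixed $s$, the variables $Z_u^s$, $u\in O$, are independent under $P_0$. With $\lambda=kx/h^2$,
\[
 \E_0e^{\lambda(Z_u^s-x)_+}\le1+e^{\lambda^2h^2/2k-\lambda x}=1+e^{-kx^2/2h^2}\le e^{\chi}.
\]
Bounding the maximum by a sum of exponentials, we obtain
\begin{equation}\label{eq:step3}
 \sum_u\E_0(\nu_u-x)_+\le\frac{k\ln2+|O|\chi}\lambda\le8h^2M+\frac{8|O|\chi}M .
\end{equation}

Together, \eqref{eq:step1}--\eqref{eq:step3} give
\[
 \sum_u\E_u\varphi(w_u)\le20h^2M+12\kappa h^2B+\frac{48|O|\chi}M .
\]
Divide by $|O|\ge n/2$ and recall that $\kappa=Kh^2$.
\end{proof}

\subsection{Lower Bound on Communication}

\begin{theorem}[Main lower bound]\label{thm:lower}
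Under Assumption~\ref{asm:delta}, every $\alpha$-accurate $(\eps,\delta)$-private protocol of cost $B$ satisfies
\begin{equation}\label{eq:main}
 e^{-\eps}\le C\left(\frac{\alpha^2m^2+\alpha^4mB}{n}+\exp\Bigl(-\frac k{C\alpha^2m^2}\Bigr)\right).
\end{equation}
In particular, there is an absolute constant $C'$ such that, if $k\ge C'(1+\eps)\alpha^2m^2$ and $ne^{-\eps}\ge C'\alpha^2m^2$, then
\[
 B\ge\frac{ne^{-\eps}}{C'\alpha^4m}.
\]
\end{theorem}

\begin{proof}
Take $K=20$ and $M=m$, so that $h=20\alpha\le1/2$ and $\kappa=8000\alpha^2$. If $n<2m$ or $k<h^2m^2$, the right side of~\eqref{eq:main} exceeds $1$ for large $C$. We may therefore assume~\eqref{eq:regime}.

Choose uniformly a set $F$ of size $m-1$ and distinct persons $u,v\notin F$. Put $T=F\cup\{u\}$ and $S'=F\cup\{v\}$, and plant $T$. Once these choices, $t$ and $A$ are fixed, $\varphi(w_u)\in[0,\kappa]$ is a randomized function of the outputs. The cohorts $T$ and $S'$ differ by one replacement. Applying privacy and then averaging gives
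\[
 \E[\varphi(w_u)\text{ when the cohort is }T]\le e^\eps\,\E[\varphi(w_u)\text{ when the cohort is }S']+\kappa\delta .
\]
Given $T$, the person $u$ is uniform in $T$. By Lemma~\ref{lem:complete} the left side is at least $1/(4m)$. Given $(F,v)$, the person $u$ is uniform in $O=[n]\setminus S'$. By Lemma~\ref{lem:sound} the expectation on the right is at most $\calE/m$. Assumption~\ref{asm:delta} says that $\kappa\delta\le1/(8m)$. Hence $e^{-\eps}\le8\calE$, which proves~\eqref{eq:main}.

Under the additional hypotheses, each of the two terms of~\eqref{eq:main} that do not involve $B$ is at most $e^{-\eps}/3$. The term involving $B$ is then at least $e^{-\eps}/3$.
\end{proof}

\subsection{The Trade-Off Between Privacy and Communication}

Fix $n,m,k,\alpha,\delta$. Among $\alpha$-accurate $(\eps,\delta)$-private protocols, let $B^*(\eps)$ be the least cost at a given $\eps$, and let $\eps^*(B)$ be the infimum of $\eps$ at cost at most $B$.

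\begin{corollary}[Phase transition]\label{cor:law}
Suppose that Assumption~\ref{asm:delta} holds, and that Assumption~\ref{asm:cohort} holds with $\eps=1$.
\begin{enumerate}[(i)]
\item For $\eps\ge1$, we have $B^*(\eps)=0$ if $k\le\frac{\alpha^2m^2\eps^2}{8(\eps+\ln(1/\delta))}$ or $ne^{-\eps}\le\frac{\alpha^2m^2}{40}$.
\item For $\eps\ge1$, if $k\ge C\eps\alpha^2m^2$ and $ne^{-\eps}\ge C\alpha^2m^2$, then
\[
 \frac1C\cdot\frac{ne^{-\eps}}{\alpha^4m}\le B^*(\eps)\le C\ln n\,\ln(k/\alpha)\cdot\frac{ne^{-\eps}}{\alpha^4m}.
\]
\item If $k\ge C\alpha^2m^2\ln n$, then for every $B\ge0$,
\[
 -C\le\eps^*(B)-\ln_+\frac n{\alpha^2m^2+\alpha^4mB}\le2\ln\ln(nk)+C .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) collect Proposition~\ref{prop:zero} and Theorems~\ref{thm:upper} and~\ref{thm:lower}. For (iii), let $H=\alpha^2m^2+\alpha^4mB$. The exponential in~\eqref{eq:main} is at most $1/n\le H/n$, which gives the lower bound. If $\alpha^2m^2\ge H/2$, use Proposition~\ref{prop:zero}(b) with $e^\eps=\max\{e,80n/H\}$. Otherwise $\alpha^4mB\ge H/2$, and we use Theorem~\ref{thm:upper} with $e^\eps=\max\{e,2Cn\ln n\ln(k/\alpha)/H\}$. Finally, $\ln(k/\alpha)\le\ln(nk)$.
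\end{proof}

\begin{remark}[The threshold in $k$]
With the per-silo parameter $\eps_0=1/(\alpha m)$, the condition in (iii) reads $k\gtrsim\ln n/\eps_0^2$. This is the scale found in~\cite{LL} for independent randomized response. Here, when $m$ and $B$ are $n^{o(1)}$, every accurate protocol has privacy loss at least $(1-o(1))\ln n$ at that scale.
\end{remark}

\section{Impossibility of Lightly Coordinated Defense}\label{sec:impossibility}

\subsection{Naming a Member}

A large value of $\eps$ does not by itself mean that anyone can be identified. The same two lemmas give an identification attack.

\begin{theorem}[De-anonymization]\label{thm:trace}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let $M>m$, and suppose that
\[
 \alpha\le1/C_\eta,\qquad k\ge C_\eta\alpha^2M^2,\qquad\alpha^2M^2+\alpha^4MB\le n/C_\eta .
\]
For every $\alpha$-accurate protocol of cost $B$ there are a table and a set $T$ of $M$ suspects such that, when $S$ is a uniform $m$-subset of $T$, an adversary who sees the outputs names a member of $S$ with probability at least $1-\eta$.
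\end{theorem}

Without the outputs, the success probability is $m/M$.

\begin{proof}
Take $K=40/\eta$. For large $C_\eta$, the conditions~\eqref{eq:regime} hold and $\calE\le\eta/8$. Choose $T$ uniformly and plant it. The adversary names $u\in T$ with probability proportional to $\varphi(w_u)$, and chooses arbitrarily if all these values vanish.

By Lemma~\ref{lem:complete} and Markov's inequality, $\sum_{u\in T}\varphi(w_u)\ge1/4$ except with probability $20/K=\eta/2$. Next let $u$ be uniform in $T\setminus S$, and put $F=T\setminus\{u\}$. Given $(S,F)$, the person $u$ is uniform in $[n]\setminus F$. Lemma~\ref{lem:sound} therefore gives $\E\sum_{u\in T\setminus S}\varphi(w_u)\le\calE$. The attack fails with probability at most $\eta/2+4\calE\le\eta$.

Given $T$, the cohort is independent of $(t,A)$. So we may fix $(T,t,A)$ by averaging.
\end{proof}

\subsection{Adaptive Queries}\label{sec:adaptive}

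Now let an analyst choose $a_i$ after seeing $Y_1,\dots,Y_{i-1}$. An \emph{online} protocol is a protocol in which, for fixed $S$ and $R$, the output $Y_i$ depends only on $a_1,\dots,a_i$. Earlier silos may keep communicating after they have answered. We require accuracy and privacy to hold for every analyst strategy.

\begin{theorem}[Adaptive queries cost a column]\label{thm:adaptive}
Let $\alpha\le1/250$, $\delta\le1/8$ and $k\ge k_0:=\lfloor2^{16}e^\eps m^2\rfloor+1$. Every online protocol that is $\alpha$-accurate and $(\eps,\delta)$-private against adaptive analysts has cost
\[
 B\ge\frac{ne^{-\eps}}{32}-k_0 .
\]
Under Assumption~\ref{asm:cohort}, cost $O(\alpha^{-2}n\ln n)$ suffices.
\end{theorem}

\begin{proof}
For the upper bound, run the protocol of Theorem~\ref{thm:upper} with $U=[n]$ and $G=S$, and with no limit on $|U|$. A run is then good as soon as the noise is small, whatever the queries are. The privacy analysis already allows adaptive queries. The cost is $O(L(n+\ln k))$, and $\ln k\le m\le n$ by Assumption~\ref{asm:cohort}.

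For the lower bound we may assume that $n\ge2m$, since otherwise the claim is empty. We may also assume that $k=k_0$, by fixing the later queries. Put $\lambda=8e^{\eps/2}$, so that $k>(32\lambda m)^2$. Choose $F,u,v$ as in Theorem~\ref{thm:lower}, with $T=F\cup\{u\}$ and $S'=F\cup\{v\}$.

\textbf{The analyst.}
All persons in $T$ start active, with score $0$. In round $i$ the analyst draws $t_i$ from $\rho$ with $h=1/2$. It then draws independent hidden signs $x_i(y)$ of mean $t_i$, for $y\in T$. The entries $a_i(y)$ are independent signs, with mean $x_i(y)/2$ for active $y$ and mean $0$ for everyone else. The analyst clips $Y_i$ to $\widehat Y_i\in[-1,1]$ and rounds it to a sign $\sigma_i$ of that mean. It adds
\[
 \sigma_i\,\frac{x_i(y)}{1+t_ix_i(y)}
\]
to the score of each active $y$. A person whose score exceeds $\lambda\sqrt k$ is \emph{accused} and becomes inactive. Once at least $m/2$ persons are accused, the attack ends and everyone becomes inactive. No score exceeds $\lambda\sqrt k+2\le2\lambda\sqrt k$.

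\textbf{Cohort $T$: many members are accused.}
Let $I_i$ indicate that the attack has not ended before round $i$. Let $f_i$ be the active fraction of $T$, so that $f_i\ge1/2$ when $I_i=1$. Given the past, the integration by parts in Lemma~\ref{lem:complete} applies to $t_i$ and the active hidden signs. It shows that the total score increases in round $i$ by $\E[I_i\widehat Y_iJ_i]$ in expectation.

Given the past and $t_i$, the average $a_i(T)$ has mean $f_it_i/2$ and variance at most $1/m$. Hence $\|\widehat Y_i-f_it_i/2\|_2\le2\alpha$, and by~\eqref{eq:prior},
\[
 \E[I_i\widehat Y_iJ_i]\ge\tfrac14\E I_i-4\pi\alpha\ge\tfrac14\E I_i-\tfrac1{16}.
\]
Suppose that, with probability at least $1/2$, fewer than $m/2$ persons are ever accused. Then the expected total score is at least $k/16>2\lambda m\sqrt k$, which is impossible. Since $u$ is uniform in $T$, it follows that $u$ is accused with probability at least $1/4$.

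\textbf{Cohort $S'$: the decoy is rarely accused.}
Fix $(F,v)$ and put $O=[n]\setminus S'$. Index the analyst's records by $F\cup\{*\}$, where $*$ stands for $u$. Let $P_0$ be the experiment in which the analyst keeps these records as before, but all entries in the rows of $O$ are uniform. Under $P_0$, the signs $\sigma_i$ and $x_i(*)$ are independent given $t_i$ and the past. The score of $*$ is therefore a martingale, with final variance at most $2k$. It is frozen on accusation, so $*$ is accused with probability at most $2/\lambda^2$.

Let $\omega$ consist of $R$, $t$, the hidden signs, and the coins that generate the entries outside $O$. Let $\Gamma=(\Pi,\sigma)$. The pair $(\omega,\sigma)$ determines all scores, and hence all entries outside $O$. For fixed $\omega$, the event $\Gamma=(\pi_0,s)$ thus holds exactly when each column $i$, completed with the entries determined by $(\omega,s)$, lies in the $i$th factor of the product set of $\pi_0$ and yields the sign $s_i$. (For sufficiency, use induction on $i$ and the fact that the protocol is online.) This is a product set.

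Lemma~\ref{lem:hide}(b) now applies with $D=B+k$, $h=1/2$, $\kappa=1$ and
\[
 \theta_i=\tfrac12x_i(*)\,\ind\{*\text{ is active in round }i\}.
\]
The measure $P_u$ is the real experiment with decoy $u$. Averaged over $u\in O$, the probability that $u$ is accused is therefore at most $4/\lambda^2+2(B+k)/n$.

\textbf{Conclusion.}
Privacy gives
\[
 \frac14\le e^\eps\Bigl(\frac4{\lambda^2}+\frac{2(B+k)}n\Bigr)+\delta\le\frac3{16}+\frac{2e^\eps(B+k)}n .\qedhere
\]
\end{proof}

\subsection{The Size of the State}

In a \emph{ledger protocol with $s$ bits}, the silos act in order. Silo $i$ reads $S$, $R$, $a_i$ and a secret $s$-bit ledger, publishes $Y_i$, and overwrites the ledger. Equivalently, one curator answers a fixed sequence of queries and keeps $s$ bits between them. The database, the random string, the index $i$ and the working memory within a query are all free.

\begin{theorem}[Memory]\label{thm:memory}
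Consider $\alpha$-accurate $(\eps,\delta)$-private ledger protocols.
\begin{enumerate}[(a)]
\item Under Assumption~\ref{asm:delta}, if $k\ge C(1+\eps)\alpha^2m^2$ and $ne^{-\eps}\ge C\alpha^2m^2$, every such protocol has
\[
 s\ge\frac{ne^{-\eps}}{C(1+\eps)\alpha^6m^3}.
\]
\item For fixed $\alpha$ and $\eps$, and $m$ at least a suitable power of $\ln(nk/\delta)$, there is such a protocol with $s=\widetilde O(n/m^3+m^2)$.
\end{enumerate}
When both parts apply and $n\ge m^5$, the optimal ledger size is $\widetilde\Theta(n/m^3)$.
\end{theorem}

\begin{proof}
Let $k'=\lceil C'(1+\eps)\alpha^2m^2\rceil$. The first $k'$ silos form an accurate and private protocol whose transcript is the list of ledger contents. Its cost is at most $k's$, so (a) follows from Theorem~\ref{thm:lower}. Part (b) is proved in Appendix~\ref{app:memory}.
\end{proof}

\section{Discussion: Implications for Defense Design}\label{sec:defense}

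We draw three conclusions for fixed $\eps$ and a large population.

\textbf{G1 (Counters only ration releases).}
Anything computable from the cohort, the schedule and shared randomness is free in our model. A ledger of release counts, as sketched in~\cite{LL}, can tell the silos when to stop or when to add more noise. By Theorem~\ref{thm:memory}, it cannot keep them both accurate and private beyond $O(\alpha^2m^2)$ releases.

\textbf{G2 (Sharing outputs is not enough).}
Suppose that each silo sees all earlier outputs to $b$ bits of precision, and receives nothing else. The first $O(\alpha^2m^2)$ silos then form a protocol of cost $O(\alpha^2m^2b)$. Theorem~\ref{thm:lower} rules out every such defense once $n\gg\alpha^6m^3b$.

\textbf{G3 (Communicate rarely, in bulk).}
In the protocol of Theorem~\ref{thm:upper}, only $O(\alpha^{-2}\ln n)$ silos speak. Each sends raw attribute values for a random shortlist. No other encoding and no further interaction saves more than logarithmic factors.

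\section{Conclusion}\label{sec:conclusion}

Coordination lets silos give many more accurate answers than composition allows, at a price that grows linearly with the population. For fixed accuracy and privacy, that price is:
\begin{itemize}
\item $\widetilde\Theta(n/m)$ bits of communication for fixed queries;
\item $\widetilde\Theta(n)$ bits of communication for adaptive queries;
\item $\widetilde\Theta(n/m^3)$ bits of state for a fixed query sequence, when $n\ge m^5$.
\end{itemize}

\paragraph{Scope.}
The lower bounds concern protocols that must handle arbitrary columns. If the queries have short descriptions, a silo can send the description instead, and coordination is cheap. The upper bounds assume that all silos know the cohort and follow the protocol, and that the cohort is a set rather than a multiset.

\paragraph{Limitations.}
A factor $\ln n\,\ln(k/\alpha)$ separates the bounds on $B^*$, and a factor of up to $O(\ln(1/\delta))$ separates the thresholds in $k$. For $\eps\ll1$ we have not located the thresholds in $k$ and $n$. We do not claim that Theorem~\ref{thm:trace} is optimal when $M\gg m$. The optimal ledger size for $m^2\ll n\ll m^5$ remains open.

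\appendix

\section{Proof of Theorem~\ref{thm:memory}(b)}\label{app:memory}

We keep the shortlist, the test and the notation from the proof of Theorem~\ref{thm:upper}. A protocol for a smaller $\eps$ also serves for a larger one, so assume that $\eps\le1$. Then $ne^{-\eps}\ge m/e$, as that proof requires. Since $\alpha$ and $\eps$ are fixed, we have $\ell,L=\widetilde O(1)$ and $N=\widetilde O(n/m)$.

\textbf{Parameters.}
For a sampling rate $\vartheta\le1$, put
\[
 d^*=\lceil8\ell/\vartheta\rceil,\qquad Q=d^*L,\qquad D=\ln\bigl((2k)^L(2L+1)\,d^*/\beta\bigr).
\]
Choose $\vartheta$ to be $m^{-2}$ times a polylogarithmic factor large enough that~\eqref{eq:Q} holds. The hypothesis on $m$ ensures that $\vartheta\le1$. Then $d^*=\widetilde O(m^2)$, $D=\widetilde O(1)$ and $\vartheta N=\widetilde O(n/m^3)$.

\textbf{Protocol.}
Using $R$, draw independent subsets $W_0,W_1,\dots,W_{d^*}$ of $U$, each containing every element independently with probability $\vartheta$. The initial pool $P_0$ is $W_0$ together with the least element of $U$. These sets can be recomputed from $S$ and $R$, so they take no space on the ledger.

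Divide the run into epochs of $L$ misses. In epoch $d$, reset $z$ to zero and form the guesses from the pool $P_{d-1}$. At the end of the epoch, let
\[
 H_d=\Bigl\{u\in U: z(u)>\max_{v\in P_{d-1}}z(v)\Bigr\},\qquad P_d=P_{d-1}\cup(H_d\cap W_d).
\]
The ledger holds the number of misses, the names in $P_{d-1}\setminus P_0$, and the integers $z(u)\in[-L,L]$ for $u\in P_{d-1}\cup W_d$. We first analyze the protocol with no limit on the ledger. Note that $W_d$ has no effect on the outputs until epoch $d$ has ended.

\textbf{The epochs do not run out.}
In a good run, \eqref{eq:violator} shows that $H_d$ meets $G$ in every completed epoch. Whenever epoch $d$ ends with $H_d\cap G\ne\emptyset$, let $\zeta_d$ indicate that the least element of $H_d\cap G$ lies in $W_d$. Otherwise let $\zeta_d$ be a fresh Bernoulli$(\vartheta)$ variable. The $\zeta_d$ are then independent Bernoulli$(\vartheta)$ variables.

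The set $H_d$ is disjoint from $P_{d-1}$. So in a good run, each completed epoch with $\zeta_d=1$ adds a new element of $G$ to the pool. A good run that completes all $d^*$ epochs therefore has $\sum_d\zeta_d\le|G|\le2\ell$. This sum has mean at least $8\ell$, so the event has probability at most $e^{-\ell}\le\beta$.

\textbf{The ledger stays small.}
Every $H_d$ has the form $\{u\in U:\sum_{l=1}^Ls_la_{j_l}(u)>z_0\}$, for indices $j_l$, signs $s_l$ and an integer $z_0\in[-L,L]$. Given $A$ and $U$, there are at most $(2k)^L(2L+1)$ such sets. With probability at least $1-\beta$, the sample $W_0$ meets all those of size at least $D/\vartheta$. Since $H_d\cap W_0=\emptyset$, in that case $|H_d|<D/\vartheta$ for every $d$.

A binomial variable $X$ satisfies $\Pr[X\ge y]\le2^{-y}$ for $y\ge6\,\E X$. We apply this to $|H_d\cap W_d|$ given $H_d$, and to $|W_d|$ given $U$. Outside a further event of probability $3\beta$,
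\[
 |H_d\cap W_d|\le6D\qquad\text{and}\qquad|W_d|\le6(\vartheta N+D)\qquad\text{for all }d.
\]
The ledger then needs $O\bigl((\vartheta N+d^*D)\ln(nL)\bigr)=\widetilde O(n/m^3+m^2)$ bits. Impose this limit, and let all remaining silos output $0$ if it would be exceeded.

\textbf{Accuracy and privacy.}
The failure events above, including a run that is not good, have total probability at most $8\beta$. The mean squared error is thus at most $(12\gamma)^2+32\beta\le\alpha^2$. The guesses and the decision to stop depend on $S$ only through $U$ and the earlier miss flags and outputs. The privacy argument in Theorem~\ref{thm:upper} therefore applies unchanged. \qed

\end{document}
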